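# Nearly Tight Quantum Query Bounds for Stationary Points of the Smoothed Surrogate at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum gradient-free methods of Liu, Guan, He and Lui optimize a Lipschitz function $f$ on $\mathbb R^d$ by finding a point with $\|\nabla f_\delta(\mathbf x)\|\le\epsilon$, where $f_\delta$ averages $f$ over balls of radius $\delta$. Their best method uses $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ stochastic function value queries. We study how far this guarantee can be improved. In the same oracle model, we give an algorithm that uses $\tilde O(d\delta^{-1}\epsilon^{-2})$ queries. Our main result is a lower bound of $d^{1-\gamma}\delta^{-1}\epsilon^{-2}$ for every fixed $\gamma>0$, valid when $\mathrm{polylog}(1/(\delta\epsilon))\le d\le\epsilon^{-2/3}$. It holds even for deterministic objectives with exact quantum access to values and derivatives. In larger dimensions, up to a mild growth condition, we prove a lower bound of $\sqrt d\,\delta^{-1}\epsilon^{-7/3+\gamma}$ and an upper bound of $O(\sqrt d\,\delta^{-1}\epsilon^{-3})$. The hard instance splits a long sequence of keys into secret shares, which are decoded at the stationary points of a quartic potential.

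## 1 Introduction

We consider the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\mathbb E_\xi[F(\mathbf x;\xi)],$$
where each $F(\cdot;\xi)$ is $L$-Lipschitz and need not be smooth or convex. A standard target is a $(\delta,\epsilon)$-Goldstein stationary point [2], at which some convex combination of generalized gradients within distance $\delta$ has norm at most $\epsilon$.

Many zeroth-order methods reach this target through the *smoothed surrogate* $f_\delta(\mathbf x)=\mathbb E f(\mathbf x+\delta\mathbf w)$, where $\mathbf w$ is uniform in the unit ball. They solve the task
$$\text{find }\mathbf x\text{ with }\|\nabla f_\delta(\mathbf x)\|\le\epsilon.\tag{1}$$
Lin et al. [3] showed that every solution of (1) is Goldstein stationary and proposed the method GFM. Chen et al. [4] accelerated it by variance reduction. Liu et al. [1] then used quantum mean estimation to obtain QGFM and QGFM+, the latter with $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries. They treat (1) as equivalent to Goldstein stationarity, and they name the dimension dependence as a direction for improvement.

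Known lower bounds do not determine the quantum cost of (1). Kornowski and Shamir proved that efficient smoothing loses a factor $\sqrt d$ in the smoothness constant [7]. They later bypassed (1) to find Goldstein points with $O(d\delta^{-1}\epsilon^{-3})$ classical queries [6], building on [5]. The matching lower bounds of [8, 9] are classical. The quantum lower bounds of Zhang and Li [11] concern smooth objectives whose dimension exceeds the number of descent steps. This leaves the following question.

*How many quantum queries are needed to make the gradient of the smoothed surrogate small?*

**Table 1.** Query complexity of task (1), with unit Lipschitz constant, unit initial gap and $\delta,\epsilon\le1$. The lower bounds hold for each fixed $\gamma>0$ when $\min\{d,\epsilon^{-2/3}\}$ is at least polylogarithmic in $d/(\delta\epsilon)$.

| Result | Oracle | Queries | Reference |
|---|---|---|---|
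| GFM | classical, stochastic values | $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | [3] |
| GFM+ | classical, stochastic values | $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | [4] |
| QGFM+ | quantum, stochastic values | $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ | [1] |
| Algorithm 1 | quantum, stochastic values | $\tilde O(\delta^{-1}\min\{d\epsilon^{-2},\sqrt d\,\epsilon^{-3}\})$ | Theorem 3.2 |
| Lower bound, $d\le\epsilon^{-2/3}$ | quantum, exact, any order | $d^{1-\gamma}\delta^{-1}\epsilon^{-2}$ | Theorem 4.1 |
| Lower bound, $d\ge\epsilon^{-2/3}$ | quantum, exact, any order | $\sqrt d\,\delta^{-1}\epsilon^{-7/3+\gamma}$ | Theorem 4.1 |

We answer the question at high accuracy, up to a factor $d^\gamma$. Our contributions are the following.

- We construct an estimator of $\nabla f_\delta(\mathbf x)-\nabla f_\delta(\mathbf y)$ that samples only where the two smoothing balls differ. Combined with a dyadic schedule, it improves on QGFM+ by a factor $\sqrt d\,\epsilon^{-1/3}$ (Section 3).
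- We prove that the resulting rate is nearly optimal, jointly in $d$, $\delta$ and $\epsilon$, from polylogarithmic dimension up to $d=\epsilon^{-2/3}$ (Section 4). In this range neither removing the noise nor supplying derivatives helps substantially.
- We show that a general bound with dimension factor $\sqrt d$ needs an exponent of at least $7/3$ on $1/\epsilon$. With gradient access, Goldstein points cost $O(\delta^{-1}\epsilon^{-3})$ queries in every dimension [5]. So the two tasks are not equivalent, even for quantum algorithms.

## 2 Preliminaries

### 2.1 Preliminaries for the Quantum Query Model

The stochastic function value oracle of [1] is
$$\mathbf U_F:|\mathbf x\rangle|\xi\rangle|y\rangle\mapsto|\mathbf x\rangle|\xi\rangle|y+F(\mathbf x;\xi)\rangle.$$
As in [1, 10], registers may hold real numbers and continuous superpositions, and the law of $\xi$ can be prepared by a unitary. Only calls to $\mathbf U_F$ are counted. A *sampler* for a random vector is a unitary whose output register has that law when measured. We may also apply its inverse.

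**Theorem 2.1** ([10, Theorem 4]). *Given a sampler for a random vector in $\mathbb R^d$ with variance at most $V^2$, and given $\sigma\le V$, one can compute an unbiased estimate of its mean with mean squared error at most $\sigma^2$, using $\tilde O(\sqrt d\,V/\sigma)$ calls in expectation.*

Our lower bound allows stronger oracles.

**Definition 2.2.** A *local oracle* for $f$ maps $|\mathbf x\rangle|\phi\rangle$ to $|\mathbf x\rangle V_{f,\mathbf x}|\phi\rangle$. Here $V_{f,\mathbf x}$ is unitary, and $V_{f,\mathbf x}=V_{g,\mathbf x}$ whenever $f=g$ near $\mathbf x$.

This covers exact values, subgradients and higher derivatives, together with controlled and inverse queries.

### 2.2 Preliminaries for Randomized Smoothing

**Assumption 1.** Each $F(\cdot;\xi)$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$. The parameters satisfy $\epsilon\le L$ and $\Delta\ge L\delta$.

The bounds of [1] depend on $\Delta$ through $\Delta+L\delta$, so the last condition changes them only by a constant factor. Throughout, we write
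$$\kappa=\frac L\epsilon,\qquad \beta=\frac{2\sqrt d\,L}{\delta},\qquad \mathcal T=\frac{\sqrt d\,L\Delta}{\delta\epsilon^2}.$$
We use the following standard facts about the ball.

**Proposition 2.3.** *For a unit vector $\mathbf e$, the variable $\langle\mathbf e,\delta\mathbf w\rangle$ has an even unimodal density bounded by $\sqrt d/\delta$. Its variance is $\delta^2/(d+2)$. It exceeds $t$ in absolute value with probability at most $2e^{-dt^2/(2\delta^2)}$.*

## 3 A Faster Quantum Algorithm for the Smoothed Surrogate

We first construct samplers for a slightly mollified surrogate. Let $\varphi$ be a smooth real function supported in the ball of radius $\epsilon/(2\beta)$, with $\int\varphi^2=1$. Set
$$\bar f(\mathbf x)=\int\varphi(\mathbf p)^2f_\delta(\mathbf x+\mathbf p)\,d\mathbf p.$$

**Lemma 3.1.** *Under Assumption 1, $\nabla\bar f$ is $\beta$-Lipschitz, $\|\nabla\bar f-\nabla f_\delta\|\le\epsilon/2$ everywhere, and $\bar f(\mathbf 0)-\inf\bar f\le3\Delta$. Moreover, $O(1)$ queries to $\mathbf U_F$ implement*

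1. *a sampler with mean $\nabla\bar f(\mathbf x)$ and second moment at most $2L^2$;*
2. *a sampler with mean $\nabla\bar f(\mathbf x)-\nabla\bar f(\mathbf y)$ and second moment at most $2\beta^2\|\mathbf x-\mathbf y\|^2$.*

Both moment bounds are smaller by a factor of order $d$ than those used in [1]. The circuit is Jordan's gradient algorithm [13], analyzed through its first two moments.

> **Algorithm 1.** Set $\mathbf x_0=\mathbf 0$, $\eta=\epsilon/(12\beta)$ and $T=\lceil72\Delta/(\eta\epsilon)\rceil$. For $t=0,\dots,T-1$:
>
> 1. If $t$ is a restart time, let $\mathbf g_t$ be an unbiased estimate of $\nabla\bar f(\mathbf x_t)$.
> 2. Otherwise, let $\mathbf g_t$ be $\mathbf g_{\pi(t)}$ plus an unbiased estimate of $\nabla\bar f(\mathbf x_t)-\nabla\bar f(\mathbf x_{\pi(t)})$.
> 3. Set $\mathbf x_{t+1}=\mathbf x_t-\eta\,\mathbf g_t/\|\mathbf g_t\|$, using any unit direction if $\mathbf g_t=\mathbf 0$.
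>
> Return $\mathbf x_t$ for a uniformly random $t<T$.

In the *dyadic schedule*, the only restart time is $0$, and $\pi(t)$ is $t$ with its lowest nonzero binary digit cleared. Tree schedules of this kind appear in private optimization [15]. In the *sequential schedule*, taken from SPIDER [14], we restart at multiples of $\lceil\kappa\rceil$ and set $\pi(t)=t-1$.

**Theorem 3.2.** *Under Assumption 1, Algorithm 1 with the estimators of Appendix B solves (1) with probability at least $2/3$. Its expected number of queries to $\mathbf U_F$ is $\tilde O(\sqrt d\,\mathcal T)$ with the dyadic schedule and $O(\kappa\mathcal T)$ with the sequential schedule.*

**Remark 3.3.** In this notation QGFM+ uses $\tilde O(d\kappa^{1/3}\mathcal T)$ queries. The output of Algorithm 1 is also Goldstein stationary, by [3].

## 4 Quantum Lower Bounds for the Smoothed Surrogate

We now state the main result.

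**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that $\Delta\ge L\delta$ and*
$$K:=\min\{d,\kappa^{2/3}\}\ \ge\ C\log^C\!\Big(3+\frac{d\Delta}{\delta\epsilon}\Big).$$
*Consider any quantum algorithm that makes at most $K^{1/2-\gamma}\,\mathcal T$ queries to a local oracle. Then there is a deterministic $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with $f(\mathbf 0)-\inf f\le\Delta$ on which the algorithm solves (1) with probability less than $1/10$.*

**Remark 4.2.** By Markov's inequality, the bound also holds, up to a factor $2$, for the expected cost of algorithms with success probability $2/3$. When $d\le\kappa^{2/3}$, it matches Theorem 3.2 up to $d^\gamma$ and logarithms.

Suppose that a bound $\tilde O(d^a\delta^{-1}\epsilon^{-c})$ holds for all $d$ and $\epsilon$. Taking $d=\epsilon^{-u}$ with $u\to0$, $u=2/3$ and $u\to\infty$ gives
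$$c\ge2,\qquad 2a+3c\ge8,\qquad a\ge1/2.$$

The idea of the construction is as follows. Smoothing moves each coordinate by only about $\delta/\sqrt d$. A chain of hidden keys in few coordinates can therefore take steps almost this short, which gives nearly $\sqrt d\,\Delta/(\delta\epsilon)$ stages.

A key with few coordinates is cheap to estimate, so we reveal each key only through $n\approx K$ secret shares. Learning enough shares costs about $\sqrt n\,\kappa$ queries. The surrogate must still lead from the shares to the key, since otherwise it would have an early stationary point. We arrange this with a quartic potential, because smoothing can be inverted exactly on polynomials. The inversion costs a Lipschitz constant of about $n^{3/2}\epsilon$, which explains the restriction $n\le\kappa^{2/3}$.

### 4.1 Parameters

Set $m=\lceil K^{\gamma/300}\rceil$, $\tau=1/m$ and $b=\lceil10^{600/\gamma}\rceil$. Let $D$ be the largest integer for which $n:=mb^D\le K/m^{62}$. Define
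$$N=\Big\lfloor\frac{\sqrt d\,\Delta}{2m^{93}\delta\epsilon}\Big\rfloor,\quad \vartheta=\frac{m^{92}\sqrt n}{\kappa},\quad \rho=\tau^{48},\quad \delta_0=\rho\sqrt d,\quad \epsilon_0=\tau^{45}.$$
We build a hard function for radius $\delta_0$ and accuracy $\epsilon_0$, and rescale it at the end. The powers of $m$ are not optimized.

From now on, implicit constants depend only on $\gamma$. Choosing $C$ large makes $m$ as large as needed. Since $\sqrt d\,\kappa\ge K^2$, it also gives
$$10^D\le\sqrt m,\quad m^3\le n\le 1/\vartheta,\quad N\ge\max\{n^2m^{30},\kappa/m^{93}\},\quad d,\kappa,N\le e^{\sqrt m}.\tag{2}$$
A quantity is *negligible* if it is $e^{-\Omega(m)}$. Multiplying it by a fixed polynomial in $d,\kappa,N,m$ keeps it negligible.

### 4.2 Secret Shares and a Quartic Decoder

The binary entropy of $1/10$ is below $1/2$. By the Gilbert–Varshamov argument, some binary linear code of length $b+1$ has distance and dual distance both greater than $b/10+1$. Fix such a code $\mathcal C$, and write its words as $(c_0,\dots,c_b)\in\{\pm1\}^{b+1}$.

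Take $m$ complete $b$-ary trees of depth $D$. They have $n$ leaves in total. Give a node $\nu$ at depth $l$ the weight $\mu_\nu=b^{-l}/m$, so that each level has total weight one.

A *key* is a unit vector $\mathbf k\in\{\pm m^{-1/2}\}^m$. To share it, label the roots by the signs of $\mathbf k$. An internal node with label $p^*_\nu$ draws a uniform word of $\mathcal C$ with $c_0=p^*_\nu$ and gives the labels $c_1,\dots,c_b$ to its children $\nu1,\dots,\nu b$. The *share vector* is the unit vector $\mathbf a=(p^*_\nu/\sqrt n)_{\nu\text{ leaf}}$. This is code-based secret sharing [19], applied recursively.

**Lemma 4.3.** *Any set of fewer than $q:=(b/10)^D$ leaf labels has a joint law that does not depend on $\mathbf k$.*

The decoder simulates a linear programming relaxation, in the spirit of [21]. It has a real variable $p_\nu$ for each node, and the following affine *tests*:
$$\ell(\mathbf p)=p_\nu\quad(\text{all }\nu),\qquad \ell(\mathbf p)=\frac{1-c_0p_\nu}{10}+\frac1b\sum_{i=1}^bc_ip_{\nu i}\quad(\nu\text{ internal},\ c\in\mathcal C).$$
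A test at $\nu$ has weight $\mu_\ell=\mu_\nu$. By the distance of $\mathcal C$, every labelling produced above satisfies $|\ell(\mathbf p^*)|\le1$ for all tests.

We enforce these inequalities by repeated squaring. Choose $J$ with $m^2\le2^J<2m^2$. For $x\in\mathbb R$ and $\mathbf y\in\mathbb R^J$, define the Rosenbrock-type function
$$B(x,\mathbf y)=\frac12\sum_{j=1}^{J+1}(y_j-y_{j-1}^2)^2,\qquad y_0=x,\quad y_{J+1}=0.$$
Give each test its own vector $\mathbf y_\ell$, and set
$$\Phi(\mathbf z)=\sum_\ell\mu_\ell\,B\big((1-\tau)\ell(\mathbf p),\mathbf y_\ell\big),\qquad \mathbf z=\big((\sqrt{\mu_\nu}\,p_\nu)_\nu,\ (\sqrt{\mu_\ell}\,\mathbf y_\ell)_\ell\big).$$
Derivatives of $\Phi$ are taken in $\mathbf z$. We write $\mathbf z^{\rm out}\in\mathbb R^m$ for the root coordinates, and we regard $\mathbf a$ as a vector supported on the leaf coordinates.

**Lemma 4.4.** *The potential $\Phi$ has the following properties.*

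1. *It is a quartic polynomial in $O(nJ)$ variables. Each variable occurs in $O(1)$ monomials, with coefficients $O(n)$.*
2. *There are weights $\lambda_i\in[1,2m^2]$ such that $\sum_i\lambda_iz_i\partial_i\Phi(\mathbf z)\le\|\mathbf z\|$ implies $\|\mathbf z\|\le\sqrt m$.*
3. *Let $\mathbf a$ be a share vector of $\mathbf k$, and let $\theta\in[\tau^5,\tau^4]$. If $\|\mathbf z\|\le\sqrt m$ and $\|\nabla\Phi(\mathbf z)-\theta\mathbf a\|\le\tau^{40}$, then $\|\mathbf z^{\rm out}-\mathbf k\|\le1/20$.*

Let $\operatorname{clip}$ truncate each coordinate to $[-3m,3m]$. The unsmoothed decoder is
$$W(\mathbf z)=\hat\Phi(\operatorname{clip}\mathbf z)+nm^4\sum_i(|z_i|-m)_+,\qquad \hat\Phi=\Phi-\frac{\delta_0^2}{2(d+2)}\operatorname{tr}\nabla^2\Phi.$$
Since $\Phi$ is quartic, Taylor expansion shows that $\hat\Phi_{\delta_0}-\Phi$ is constant.

### 4.3 A Long Chain in Few Coordinates

The number $N$ of stages may far exceed $d$, so the chain of Carmon et al. [16] does not fit. Multiscale constructions were recently used for related classical lower bounds [8, 17, 18]. We give one into which the decoder can be inserted.

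Draw independent uniform keys $\mathbf k_1,\dots,\mathbf k_N$. The variables are a clock $t\in\mathbb R$ and registers $\mathbf u_{j,r}\in\mathbb R^m$, for $0\le j\le\log_2N$ and $r\in\mathbb Z_6$.

A *slot* is a pair $\alpha=(j,s)$ with $1\le s\le N$ and $2^j\mid s$. It has level $j$ and start $s$, and it uses the register with $r=s/2^j\bmod6$. Put
$$d_\alpha=\|2^{-j}\mathbf u_{j,r}-\mathbf k_s\|.$$
Write $(j,s)\to(j',s')$ if $|j-j'|\le1$ and $s'\le s$. In particular, $\alpha\to\alpha$.

Fix smooth nonincreasing functions $\chi,S:[0,\infty)\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[0,1]$ and $0$ on $[3/2,\infty)$. The function $S$ is constant near $0$, has slope at most $-1/10$ on $[1/8,4]$, and vanishes on $[8,\infty)$. Define
$$\omega_\alpha=\chi\Big(\frac{|t-s|}{2^{j+1}}\Big),\qquad H_\alpha=\chi(4d_\alpha),\qquad P(\mathbf u)=\int_0^{\|\mathbf u\|}\min\{1,(\lambda-2)_+\}\,d\lambda.$$
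Among the slots that share a register, at most one has $\omega_\alpha>0$ at any time.

At an integer time $i$, the slot $(j,s)$ is *young* if $s\le i<s+2^j$, and *old* if $s+2^j\le i<s+2^{j+1}$. In either case it is *active*. Let $\sigma_\alpha(i)$ be $1$ when $\alpha$ is young, $-1$ when it is old, and $0$ otherwise.

Let $\phi_\alpha(t)$ be the integral from $-\infty$ to $t$ of the piecewise linear interpolation of $\sigma_\alpha$. Then $0\le\phi_\alpha\le2^j$, and $\omega_\alpha=1$ on the support of $\phi_\alpha$.

Finally, let $h_0(0)=0$, and let $h_0'$ equal $-1/2$ for $t\le N-1$, equal $m$ for $t\ge N$, and be linear in between. The chain is
$$h=h_0(t)+\sum_\alpha\phi_\alpha(t)(1-H_\alpha)-\tau\sum_{\alpha\to\alpha'}2^{j'}\omega_\alpha\omega_{\alpha'}H_\alpha S(d_{\alpha'})+\sum_{j,r}2^jP(2^{-j}\mathbf u_{j,r}),$$
where $j'$ is the level of $\alpha'$.

Near any point only $O(\log N)$ summands are nonzero. Apart from $h_0$, each has first and second derivatives $O(1)$. Hence $h$ and $\nabla h$ are $O(m)$-Lipschitz. Also,
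$$h(\mathbf 0)-\inf h\le N/2+O(\tau N)\le N.$$

### 4.4 The Hard Function

We use six decoders $\mathbf z_r$, one for each $r\in\mathbb Z_6$. We also use a variable $\mathbf v\in\mathbb R^m$, whose smoothing noise plays the role of a random sample. Its label is
$$\xi(\mathbf v)=(\lfloor8v_i/\rho\rfloor\bmod2)_{i\le m}\in\{0,1\}^m.$$
Let $\psi(\mathbf v)$ be $0$ when $\min_i\operatorname{dist}(v_i,\frac\rho8\mathbb Z)\le\frac{\rho}{160m}$, be $1$ when this minimum is at least $\frac\rho{80m}$, and be linear in the minimum in between.

Share the keys independently. This gives labels $p^*_{s,\nu}$ and share vectors $\mathbf a_s$. For each $\xi\in\{0,1\}^m$, draw an independent uniform leaf $\iota(\xi)$. Then draw conditionally independent signs $X_{s,\xi}$ with mean $\vartheta p^*_{s,\iota(\xi)}$. We call $X_s=(X_{s,\xi})_\xi$ the *table* of stage $s$.

Access to a table is controlled by the preceding key, through the gates
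$$\Gamma_1=\omega_{(0,1)},\qquad\Gamma_s=\omega_{(0,s)}\,\omega_{(0,s-1)}\,\chi(8d_{(0,s-1)})\quad(s\ge2).$$
The hard function is $f=h+\Lambda+I+\sum_rW(\mathbf z_r)$, where
$$\Lambda=\tau^{42}\sum_r\sqrt{1+\|\mathbf u_{0,r}-\mathbf z_r^{\rm out}\|^2},$$
$$I=-\frac{\tau^4\sqrt n}{\vartheta}\,\psi(\mathbf v)\sum_{s=1}^N\Gamma_s\,X_{s,\xi(\mathbf v)}\,(\operatorname{clip}\mathbf z_{s\bmod6})_{\iota(\xi(\mathbf v))}.$$
It uses $O(nJ+m\log N)\le d$ coordinates and ignores the rest.

Let $f^\circ$ be the expectation of $f$ over $\iota$ and $X$, given the keys and shares. It is obtained by replacing $I$ with
$$I^\circ=-\tau^4\psi(\mathbf v)\sum_s\Gamma_s\langle\mathbf a_s,\operatorname{clip}\mathbf z_{s\bmod6}\rangle.$$

**Lemma 4.5.** *Every realization of $f$ is $\kappa\epsilon_0$-Lipschitz and satisfies $f(\mathbf 0)-\inf f\le2N$. Also, $\psi_{\delta_0}\ge3/4$ everywhere. Except with negligible probability, $\|\nabla f_{\delta_0}-\nabla f^\circ_{\delta_0}\|\le\epsilon_0$ on all of $\mathbb R^d$.*

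**Lemma 4.6.** *Every point with $\|\nabla f^\circ_{\delta_0}\|\le2\epsilon_0$ satisfies $d_{(0,N)}\le1/8$.*

Thus a solution of (1) reveals the last key. The next lemma shows that each key is expensive to learn.

**Lemma 4.7.** *Fix $\iota$, and let $Q_0=\lfloor q/(25\vartheta)\rfloor$. Suppose that a quantum algorithm accesses stage $s$ only through at most $Q_0$ unitaries, each controlled on one entry of $X_s$ chosen in superposition. Then its output laws under any two values of $\mathbf k_s$ have negligible total variation distance.*

## 5 Conclusion and Future Work

We have determined the quantum query complexity of making the surrogate's gradient small, for $\Delta\ge L\delta$ and dimensions from polylogarithmic up to $(L/\epsilon)^{2/3}$. It is $dL\Delta/(\delta\epsilon^2)$, up to a factor $d^\gamma$ and logarithms. The answer is the same for stochastic values and for exact derivatives.

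For much larger $d$, our bounds agree in $d$ and $\delta$ but leave the exponent of $1/\epsilon$ between $7/3$ and $3$. A decoder with a smaller Lipschitz constant would raise the lower bound. It would also be interesting to remove the factor $d^\gamma$, and to control the gate count and precision of Algorithm 1. Our lower bound concerns task (1), and it does not limit methods that find Goldstein points by other means.

## A The Proof of Lemma 3.1

Let $\mathbb B_{\mathbf x}$ be the ball of radius $\delta$ about $\mathbf x$, and let $\varpi$ be the fraction of its volume outside $\mathbb B_{\mathbf y}$. The intersection of the two balls consists of two equal caps. So $\varpi$ is the mass of a central slab of width $\|\mathbf x-\mathbf y\|$, and Proposition 2.3 gives $\varpi\le\sqrt d\,\|\mathbf x-\mathbf y\|/\delta$.

Let $\mathbf z$ be uniform on $\mathbb B_{\mathbf x}\setminus\mathbb B_{\mathbf y}$ and $\mathbf z'$ uniform on $\mathbb B_{\mathbf y}\setminus\mathbb B_{\mathbf x}$. Then
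$$\nabla f_\delta(\mathbf x)-\nabla f_\delta(\mathbf y)=\varpi\,\mathbb E[\nabla f(\mathbf z)-\nabla f(\mathbf z')].$$
Hence $\nabla f_\delta$ and $\nabla\bar f$ are $\beta$-Lipschitz, and they differ by at most $\epsilon/2$. The gap bound follows from $\bar f(\mathbf 0)\le f(\mathbf 0)+2L\delta$ and $\inf\bar f\ge\inf f$.

Given any point $\mathbf z$ and sample $\xi$, two queries prepare the state
$$\Psi(\mathbf p)=\varphi(\mathbf p)e^{i\lambda F(\mathbf z+\mathbf p;\xi)},\qquad\lambda=\|\nabla\varphi\|_{L^2}/L.$$
Apply the Fourier transform, and let $\mathbf G(\mathbf z)$ be the frequency divided by $\lambda$. The function $\Psi$ is Lipschitz with compact support, and
$$-i\nabla\Psi=(\lambda\varphi\nabla F-i\nabla\varphi)e^{i\lambda F}.$$
Plancherel's theorem and $\int\varphi\nabla\varphi=0$ give, conditionally on $\mathbf z$ and $\xi$,
$$\mathbb E\,\mathbf G=\int\varphi^2\nabla F,\qquad \mathbb E\|\mathbf G\|^2=\int\varphi^2\|\nabla F\|^2+\lambda^{-2}\|\nabla\varphi\|_{L^2}^2\le2L^2.$$

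The first sampler prepares $\xi$ and a uniform point of $\mathbb B_{\mathbf x}$ in superposition, and runs this circuit. The second outputs $\varpi(\mathbf G(\mathbf z)-\mathbf G(\mathbf z'))$, with $\mathbf z,\mathbf z'$ drawn from the two set differences. Its second moment is at most $8\varpi^2L^2\le2\beta^2\|\mathbf x-\mathbf y\|^2$. ∎

## B The Proof of Theorem 3.2

Smoothness gives
$$\bar f(\mathbf x_{t+1})\le\bar f(\mathbf x_t)-\eta\|\nabla\bar f(\mathbf x_t)\|+2\eta\|\mathbf g_t-\nabla\bar f(\mathbf x_t)\|+\beta\eta^2/2.$$
Suppose that $\mathbb E\|\mathbf g_t-\nabla\bar f(\mathbf x_t)\|^2\le(\epsilon/24)^2$ for all $t$. Summing over $t$, the output satisfies
$$\mathbb E\|\nabla\bar f\|\le\frac{3\Delta}{\eta T}+\frac\epsilon{12}+\frac\epsilon{24}\le\frac\epsilon6.$$
Markov's inequality and Lemma 3.1 then give (1) with probability at least $2/3$.

Each estimate is unbiased given the past. So mean squared errors add along the sequence $t,\pi(t),\pi(\pi(t)),\dots$, back to the last restart.

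*Dyadic schedule.* This sequence has at most $\log_2T+2$ terms. Apply Theorem 2.1 with $\sigma^2=(\epsilon/24)^2/(\log_2T+2)$. The initial estimate costs $\tilde O(\sqrt d\,\kappa)$. Since $\|\mathbf x_t-\mathbf x_{\pi(t)}\|\le\eta(t-\pi(t))$, step $t$ costs $\tilde O(\sqrt d\,(t-\pi(t)))$. Finally, $\sum_t(t-\pi(t))=O(T\log T)$.

*Sequential schedule.* Average $O(\kappa^2)$ measured samples at each restart. At every other step the sampler has second moment $O(\epsilon^2)$, so averaging $O(\kappa)$ samples suffices.

Both bounds follow because $\kappa\le T=O(\mathcal T)$. ∎

## C The Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** The trees are independent given the key, so it suffices to treat one tree. We use induction on $D$. For $D=0$ the set is empty.

For $D\ge1$, fewer than $b/10$ child subtrees contain at least $(b/10)^{D-1}$ of the chosen leaves. By the dual distance, the root labels of these subtrees have a joint law independent of the parent's label. By induction, the chosen leaves in every other subtree have a law independent of that subtree's root label. The subtrees are independent given their root labels, which proves the claim. ∎

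For Lemma 4.4 we first study $B$. Write
$$r_j=y_j-y_{j-1}^2,\qquad e_j=\partial_{y_j}B=r_j-2y_jr_{j+1},\qquad Y=\max_{0\le j\le J}|y_j|.$$
We have $\partial_xB=-2xr_1$. From $Y^2\le Y+\sqrt{2B}$ we obtain $Y^2\le2+2B$. Direct summation gives
$$x\,\partial_xB+\sum_{j=1}^J2^jy_je_j=\sum_{j=1}^{J+1}2^jr_j^2\ge4B,\tag{3}$$
$$\sum_{i=j}^J2^iy_ie_i=2^jy_jr_j+\sum_{i=j+1}^{J+1}2^ir_i^2\qquad(1\le j\le J).\tag{4}$$
Each sum involving $\mathbf e$ has absolute value at most $4m^2Y\|\mathbf e\|$.

**Lemma C.1.** *If $|x^*|\le1-\tau$, then for all $x$ and $\mathbf y$,*
$$(x-x^*)\,\partial_xB\ge(|x|-1)_+^3-\tau^{10}-m^{61}\|\mathbf e\|^2.$$

*Proof.* First let $|x|\ge1-\tau$. Use (3) and the inequality $4m^2Y\|\mathbf e\|\le\tau^{10}Y^2/4+16m^{14}\|\mathbf e\|^2$ to get
$$x\,\partial_xB\ge3B-\tau^{10}/2-16m^{14}\|\mathbf e\|^2.$$
If $|x|>1$, then some $|r_j|$ exceeds $x^2-|x|$. Otherwise induction would give $y_j\ge|x|$ for all $j\ge1$, contradicting $y_{J+1}=0$. Thus $B\ge\frac12x^2(|x|-1)_+^2$. Multiplying the display by $1-x^*/x$, which lies between $(|x|-1)_+/|x|$ and $2$, proves the claim.

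Now let $|x|<1-\tau$. It suffices to show that $4|r_1|\le\tau^{10}+m^{61}\|\mathbf e\|^2$. By (3),
$$4B\le2|r_1|+4m^2Y\|\mathbf e\|\le(1+2B)+(1+B)+8m^4\|\mathbf e\|^2.$$
So $B\le2+8m^4\|\mathbf e\|^2$. If $\|\mathbf e\|\ge\tau^{30}$, then $4|r_1|\le2+4B\le m^{61}\|\mathbf e\|^2$, as required.

Otherwise $Y\le3$, and (4) gives $y_j(y_j-y_{j-1}^2)\le\tau^{26}$. This implies $|y_j|\le y_{j-1}^2+\tau^{13}$. By induction,
$$|y_j|\le1-\tau\qquad\text{and}\qquad|y_j|\le(1-\tau)^{2^j}+(2^j-1)\tau^{13}.$$
Hence $|y_J|\le3\tau^{11}$ and $|r_{J+1}|\le9\tau^{22}$. Iterating $|r_j|\le2|r_{j+1}|+\|\mathbf e\|$ yields $|r_1|\le\tau^{19}$. ∎

**Proof of Lemma 4.4.** Part 1 holds because each variable belongs to $O(1)$ tests, adjacent weights differ by the constant factor $b$, and all weights are at least $1/n$. Below we use $\sum_\ell\mu_\ell=O(D)$ and $D,J=O(\log m)$.

*Part 2.* Give the node coordinates weight $1$, and give the coordinate of $y_{\ell,j}$ weight $2^j$. Put $x_\ell=(1-\tau)\ell(\mathbf p)$. Its constant term has absolute value at most $1/10$, and $|\partial_xB|\le x^2+r_1^2\le2+4B$. By (3), test $\ell$ contributes at least
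$$\mu_\ell\Big(4B-\frac{2+4B}{10}\Big)\ge\mu_\ell(Y_\ell^2-3)$$
to $\sum_i\lambda_iz_i\partial_i\Phi$. Also $\|\mathbf z\|^2\le(J+2)\sum_\ell\mu_\ell Y_\ell^2$. The hypothesis therefore gives $\|\mathbf z\|^2/(J+2)\le\|\mathbf z\|+O(D)$. So $\|\mathbf z\|=O(\log m)\le\sqrt m$.

*Part 3.* Let $\mathbf p^*$ be the labelling that produced $\mathbf a$. Define
$$V=\sum_\ell\mu_\ell(|\ell(\mathbf p)|-1-3\tau)_+,\qquad R_l=\sum_{\nu\text{ at depth }l}\mu_\nu(1-p^*_\nu p_\nu).$$
Pair $\nabla\Phi-\theta\mathbf a$ with the vector whose node coordinates are $\sqrt{\mu_\nu}(p_\nu-p_\nu^*)$ and whose other coordinates vanish. This vector has norm at most $m$. With $x^*_\ell=(1-\tau)\ell(\mathbf p^*)$, we get
$$\sum_\ell\mu_\ell(x_\ell-x_\ell^*)\,\partial_xB(x_\ell,\mathbf y_\ell)+\theta R_D\le\tau^{39}.$$
The remaining coordinates of the gradient give $\sum_\ell\mu_\ell\|\mathbf e_\ell\|^2\le\tau^{80}$. Moreover,
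$$(|x_\ell|-1)_+^3\ge\tau^2(|x_\ell|-1-\tau)_+\ge\tfrac12\tau^2(|\ell(\mathbf p)|-1-3\tau)_+.$$
Lemma C.1 now yields $\frac12\tau^2V+\theta R_D\le\tau^9$. The tests $p_\nu$ at the leaves give $R_D\ge-3\tau-V$. Together these imply $V\le\tau$ and $R_D\le\tau$.

At each internal node of depth $l$, select the test whose codeword is the true local labelling. The weighted sum of $\ell(\mathbf p)-1$ over these tests equals $R_l/10-R_{l+1}$. It is at most $3\tau+V\le4\tau$. Iterating from the leaves, we obtain
$$1-\langle\mathbf k,\mathbf z^{\rm out}\rangle=R_0\le6\cdot10^D\tau\le6\sqrt\tau.$$
Each root has weight $\tau\ge V$, so it satisfies $|p_\nu|\le3$, and hence $p_\nu^2\le1+4(|p_\nu|-1)_+$. Thus $\|\mathbf z^{\rm out}\|^2\le1+16\tau$, and
$$\|\mathbf z^{\rm out}-\mathbf k\|^2\le16\tau+12\sqrt\tau\le1/400.\qquad∎$$

## D The Proof of Lemma 4.5

*Lipschitz constant and gap.* On the clipping cube, $|\partial_i\hat\Phi|=O(nm^3)$. So $W$ is $n^{3/2}m^5$-Lipschitz. Its infimum is attained in that cube, which gives $W(\mathbf 0)-\inf W\le n^2m^7$.

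The function $\psi$ is $O(m^{49})$-Lipschitz and vanishes near every discontinuity of $\xi(\mathbf v)$. At each point $O(1)$ gates are nonzero. Hence $I$ is $O(m^{46}\sqrt n/\vartheta)$-Lipschitz, and $|I|=O(\kappa/m^{95})$.

By (2), $f$ has Lipschitz constant at most $L_0:=m^{47}\sqrt n/\vartheta=\kappa\epsilon_0$, and its gap is at most $2N$.

*The law of the label.* Let $\boldsymbol\zeta=\delta_0\mathbf w$, and let $\boldsymbol\zeta_{\mathbf v}$ be its part in the coordinates of $\mathbf v$. Any unimodal density $g$ satisfies
$$\sum_{j\in\mathbb Z}g(x+ja)\le1/a+\sup g.\tag{5}$$
By Proposition 2.3 and (5), the probability that $\psi(\mathbf v+\boldsymbol\zeta_{\mathbf v})<1$ is at most $m\cdot\frac{2\rho}{80m}\cdot\frac9\rho<\frac14$. This proves $\psi_{\delta_0}\ge3/4$.

Next, reveal the coordinates of $\boldsymbol\zeta_{\mathbf v}$ one at a time. Since $d\ge m^2$, their squared norm stays below $3\delta_0^2/4$ except with negligible probability. While it does, the unrevealed coordinates of $\boldsymbol\zeta$ are uniform in a ball of radius at least $\delta_0/2$. The next coordinate then has a unimodal density bounded by $2/\rho$. By (5), the next bit of the label takes any prescribed value with probability at most $\frac\rho8(\frac4\rho+\frac2\rho)=\frac34$.

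Therefore, for some constant $c>0$, each label $\xi$ has probability $P_\xi\le e^{-cm}$, uniformly in $\mathbf v$.

*Concentration.* Condition on the keys and shares. Write $I=\sum_\xi I_\xi$, where $I_\xi$ is the part supported on points with label $\xi$. These functions are independent. At a fixed point, each partial derivative of $(I_\xi)_{\delta_0}$ is bounded by $L_0P_\xi$, and $\sum_\xi P_\xi^2\le e^{-cm}$. By Hoeffding's inequality, a fixed partial derivative of $(I-I^\circ)_{\delta_0}$ exceeds $L_0e^{-cm/4}$ in absolute value with probability at most $2\exp(-e^{cm/2}/2)$.

The function $I-I^\circ$ is periodic in $\mathbf v$. In every other coordinate it is constant above $N+3m$ and constant below $-(N+3m)$. It therefore suffices to consider the cube of half-side $N+3m+\delta_0$.

A grid of mesh $e^{-m}$ in this cube has $\exp(O(dm))$ points. By (2), a union bound over the grid and the $d$ coordinates leaves a negligible failure probability. By Appendix A, the gradient of $(I-I^\circ)_{\delta_0}$ is $O(L_0/\rho)$-Lipschitz. So it is negligible between grid points as well. ∎

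## E The Proof of Lemma 4.6

Fix a point with $\|\nabla f^\circ_{\delta_0}\|\le2\tau^{45}$. The function $h+\Lambda$ depends on at most $m^2$ coordinates and has an $O(m)$-Lipschitz gradient. Smoothing therefore changes its gradient by $O(m^2\rho)\le\tau^{45}$.

**Step 1: the decoders are bounded.** The gradient of $(\Lambda+I^\circ)_{\delta_0}$ in $\mathbf z_r$ has norm at most $\tau^{42}+\tau^4$.

Suppose that a coordinate of $\mathbf z_r$ exceeds $2m$ in absolute value. The second term of $W$ then contributes at least $nm^4/2$ in absolute value to the corresponding smoothed derivative. All other terms contribute $O(nm^3)$. This is impossible, so $\|\mathbf z_r\|_\infty\le2m$.

Clipping is thus inactive except with negligible probability. Up to a negligible error,
$$\nabla W_{\delta_0}(\mathbf z_r)=\nabla\Phi(\mathbf z_r)+\mathbf n,$$
where $\mathbf n$ comes from the second term of $W$. Each $n_i$ is the derivative of an even convex function at $(\mathbf z_r)_i$, so $n_i(\mathbf z_r)_i\ge0$. Consequently,
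$$\sum_i\lambda_i(\mathbf z_r)_i\,\partial_i\Phi(\mathbf z_r)\le2m^2\cdot2\tau^4\|\mathbf z_r\|\le\|\mathbf z_r\|.$$
Lemma 4.4 gives $\|\mathbf z_r\|\le\sqrt m$, and so $\mathbf n$ is negligible too.

It follows that the gradient of $I^\circ_{\delta_0}$ in the clock and registers has norm $O(\tau^4\sqrt m)$. Hence
$$\|\nabla h\|\le\tau^3.\tag{6}$$

**Step 2: open slots propagate.** Call a slot *live* if $\omega_\alpha=1$, and *open* if $d_\alpha\le1/8$.

Suppose that $\alpha=(j,s)$ is live and not open. Let $\partial_\alpha$ be the derivative in its register along the unit vector pointing away from $2^j\mathbf k_s$. Every summand of $h$ has $\partial_\alpha\ge0$. Indeed, the other slots of this register have $\omega=\phi=0$, the functions $H_\alpha$ and $S(d_\alpha)$ are nonincreasing in this direction, and $P$ is convex and minimal at $\mathbf k_s$.

We deduce the following rule.

> **(R)** If $\alpha\to\alpha'$, both slots are live, and $H_\alpha\ge\tau$, then $\alpha'$ is open.

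If $1/8<d_{\alpha'}\le4$, the summand for $\alpha\to\alpha'$ gives $\partial_{\alpha'}h\ge\tau^2/10$. If $d_{\alpha'}>4$, the term $P$ gives $\partial_{\alpha'}h\ge1/2$. Both contradict (6), which proves (R).

Taking $\alpha'=\alpha$, every live slot is either open, with $H_\alpha=1$, or has $H_\alpha<\tau$.

**Step 3: the clock.** Write $t=i+\lambda$, where $i$ is an integer and $0\le\lambda<1$. All slots active at time $i$ or $i+1$ are live. Let $\Sigma(i')$ be the sum of $\sigma_\alpha(i')$ over the slots that are not open. Then
$$\partial_th=h_0'(t)+(1-\lambda)\Sigma(i)+\lambda\Sigma(i+1)+O(\tau\log N).\tag{7}$$
Since $|\Sigma|=O(\log N)$ and $h_0'=m$ on $[N,\infty)$, inequality (6) forces $t<N$.

Call a time $i'\in\{i,i+1\}$ *complete* if all slots active at $i'$ are open. We claim that an incomplete time has $\Sigma(i')\ge1$.

At level $j$, the young slot has start $2^j\lfloor i'/2^j\rfloor$, and the old slot starts $2^j$ earlier. Each exists when its start is positive. If the old slot exists, then the young slots at levels $j$ and $j+1$ exist and start no earlier than it does. By (R), if the old slot is not open, neither of these young slots is open.

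So every level contributes at least $0$ to $\Sigma(i')$. The highest level containing an active slot that is not open contributes $1$. This proves the claim.

Since $h_0'\ge-1/2$, relations (6) and (7) show that at least one of $i$ and $i+1$ is complete.

**Step 4: both times are complete.** Suppose that $i+1$ is complete. Every slot active at $i$ receives an arrow from the slot of its level that is young at $i+1$. So $i$ is complete by (R).

Conversely, suppose that $i$ is complete. If $i<0$, no slot is active at $i+1$ and we are done. Otherwise put $s=i+1$ and $r=s\bmod6$.

Completeness of $i$ gives $\Gamma_s=1$ at our point. By Lemma 4.5 and the Lipschitz continuity of $\Gamma_s$,
$$\theta:=\tau^4(\psi\Gamma_s)_{\delta_0}\in[\tau^4/2,\tau^4].$$
The other gates that feed $\mathbf z_r$ vanish within distance $1$ of our point. Thus the gradient of $I^\circ_{\delta_0}$ in $\mathbf z_r$ equals $-\theta\mathbf a_s$, up to a negligible error. Step 1 now gives $\|\nabla\Phi(\mathbf z_r)-\theta\mathbf a_s\|\le\tau^{40}$. By Lemma 4.4,
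$$\|\mathbf z_r^{\rm out}-\mathbf k_s\|\le1/20.$$

Assume that $\alpha=(0,s)$ is not open. Then $H_\alpha<\tau$, so $d_\alpha>1/4$. Every gate that depends on $\mathbf u_{0,r}$ vanishes within distance $1/16$ of our point. Hence $\partial_\alpha I^\circ_{\delta_0}$ is negligible. On the other hand, $\partial_\alpha h\ge0$ and
$$\partial_\alpha\Lambda\ge\tau^{42}\,\frac{d_\alpha-1/20}{1+d_\alpha+1/20}\ge\frac{\tau^{42}}{10}.$$
This contradicts $\|\nabla f^\circ_{\delta_0}\|\le2\tau^{45}$. So $(0,s)$ is open.

Repeated use of (R) opens every slot with start $s$. All other slots active at $i+1$ were already active at $i$. Thus $i+1$ is complete.

We now have $\Sigma(i)=\Sigma(i+1)=0$. Relations (6) and (7) give $|h_0'(t)|<1/4$, so $t>N-1$. Therefore $i+1=N$, and the slot $(0,N)$ is open. ∎

## F The Proof of Lemma 4.7

We use the polynomial method [23] against bounded indistinguishability, as in [20]. The truncation below is of the kind used for fractional queries [24].

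Fix the leaf labels $p^*_\nu$ of stage $s$. Choose $a\in[0,\pi/4]$ with $\sin2a=\vartheta$. Represent entry $\xi$ of the table by a qubit in the state
$$(\cos a+p^*_{\iota(\xi)}\sin a\,\mathsf J)|+\rangle,$$
where $\mathsf J$ is the quarter-turn rotation, oriented so that the measured sign has mean $\vartheta p^*_{\iota(\xi)}$. The algorithm uses these qubits only as controls. Its output law is therefore the same as for a random classical table.

Change basis so that every table qubit starts in $|+\rangle$. Operations other than queries are unaffected. Let $\Pi_\xi$ project onto the queries that address entry $\xi$. On that subspace a query touches only qubit $\xi$. So a query $U$ becomes $\mathcal R^{-1}U\mathcal R$, where
$$\mathcal R^{\pm1}=\cos a\pm\sin a\,\mathsf K,\qquad\mathsf K=\sum_\xi p^*_{\iota(\xi)}\Pi_\xi\otimes\mathsf J_\xi.$$
The operator $\mathsf K$ is unitary, and it is linear in the leaf labels.

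Expand the final state in the at most $2Q_0$ factors $\mathcal R^{\pm1}$. The terms containing at least $q/2$ copies of $\mathsf K$ have total norm at most
$$\sum_{l\ge q/2}\binom{2Q_0}{l}\vartheta^l\le\sum_{l\ge q/2}\Big(\frac{4e}{25}\Big)^l\le2^{1-q/2}.$$
Hence the probability of any output event is uniformly within $O(2^{-q/2})$ of a polynomial of degree less than $q$ in the leaf labels. By Lemma 4.3, the expectation of this polynomial does not depend on the key. Finally, $q\ge n/m^{3/2}\ge m$, so the error is negligible. ∎

## G The Proof of Theorem 4.1

We use the hybrid method [22] in the sequential form of [11, 12].

Define $f^{(s)}$ from $f$ by replacing $H_\alpha$ with $0$ for all slots with start at least $s$, and replacing $\Gamma_{s'}$ with $0$ for all $s'>s$. Arrows never increase the start. So $f^{(s)}$ depends only on $\iota$, the keys $\mathbf k_1,\dots,\mathbf k_{s-1}$ and the tables $X_1,\dots,X_s$. Since $\psi$ vanishes near the boundaries between labels, a local query to $f^{(s)}$ depends on $X_s$ only through the entry $\xi(\mathbf v)$.

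Let $\mathcal Z_s$ be the set of points at which some $2^{-j}\mathbf u_{j,r}$ lies within distance $1/2$ of some $\mathbf k_{s'}$ with $s'\ge s$. The functions $f$ and $f^{(s)}$ agree near every point outside $\mathcal Z_s$.

A uniform key lies within distance $1/2$ of a fixed vector with probability at most $e^{-3m/8}$. Indeed, this requires inner product at least $\sqrt3/2$ with a fixed unit vector, and Hoeffding's inequality applies. So a point independent of $\mathbf k_s,\dots,\mathbf k_N$ lies in $\mathcal Z_s$ with negligible probability.

Consider an algorithm with at most $NQ_0$ queries. Defer its measurements, and split its queries into $N$ blocks of length at most $Q_0$. In the *modified run*, answer block $s$ using $f^{(s)}$.

The state before block $s$ of this run is independent of the keys and shares of stages $s,\dots,N$. Condition on $\iota$ and on all earlier stages, and apply Lemma 4.7. Measuring any query in block $s$ then gives a point of $\mathcal Z_s$ with negligible probability. For the same reason, the final output lies in $\mathcal Z_N$ with negligible probability. Let $\varepsilon$ be a common negligible bound on these probabilities, averaged over the instance.

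Replacing one modified query by a true query changes the state by at most twice the norm of its component on $\mathcal Z_s$. By telescoping and Jensen's inequality, the expected distance between the final states of the true and modified runs is at most $2NQ_0\sqrt\varepsilon$. This is negligible. So the true run also outputs a point of $\mathcal Z_N$ with negligible probability.

By Lemmas 4.5 and 4.6, except with negligible probability, every $\epsilon_0$-stationary point of $f_{\delta_0}$ lies in $\mathcal Z_N$. The average success probability is therefore negligible, and some realization of $f$ makes it less than $1/10$.

It remains to rescale. Put
$$\tilde f(\mathbf x)=\frac{\epsilon\delta}{\epsilon_0\delta_0}\,f\Big(\frac{\delta_0}{\delta}\mathbf x\Big).$$
By Lemma 4.5 and the choice of $N$, this function is $L$-Lipschitz and has gap at most $\Delta$. Also $\nabla\tilde f_\delta(\mathbf x)=(\epsilon/\epsilon_0)\nabla f_{\delta_0}(\delta_0\mathbf x/\delta)$. So solving (1) for $\tilde f$ is the task just analyzed.

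Finally, for large $m$ we have
$$N\ge\frac{\sqrt d\,\Delta}{m^{94}\delta\epsilon},\qquad Q_0\ge\frac{\sqrt n\,\kappa}{m^{94}},\qquad n\ge\frac K{m^{64}}.$$
Hence $NQ_0\ge m^{-220}\sqrt K\,\mathcal T\ge K^{1/2-\gamma}\,\mathcal T$. ∎
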